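# The Onsager–Machlup formula at samples of a Gaussian measure on a Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a centred nondegenerate Gaussian measure on an infinite-dimensional separable Banach space, and let $h$ be a Cameron–Martin vector. We ask whether $\mu(B_\delta(z+h))/\mu(B_\delta(z))$ tends to the Cameron–Martin density when $z$ is a sample of $\mu$. It always does so in probability, and it does so almost surely for Hilbert norms. It does so almost surely for all $h$ and all equivalent norms if and only if the approximation numbers of the Cameron–Martin embedding satisfy $s_{n+\nu}\le s_n/n$ for some $\nu$ and all large $n$. Otherwise, for a generic equivalent norm and generic $h$, the ratio almost surely has lower limit $0$ and upper limit $\infty$.

## 1 Introduction

Dashti, Law, Stuart and Voss [4] based the theory of MAP estimators for Gaussian priors on ratios of small ball probabilities. Wacker [15] traced the difficulties of their argument in Banach spaces to the mismatch between the ambient norm and the Cameron–Martin norm. Existence proofs followed in [8] for diagonal priors on $\ell^p$ and in [9] in general. For MAP estimation the mismatch thus turned out to be harmless. We study a question for which it is decisive.

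Throughout, $\mu$ is a centred nondegenerate Gaussian measure on an infinite-dimensional separable Banach space $(X,\|\cdot\|)$, with Cameron–Martin space $E$. Balls are closed, and
$$F_\delta(z)=\mu(B_\delta(z)),\qquad Q_\delta(z,h)=\frac{F_\delta(z+h)}{F_\delta(z)}.$$
For $z,h\in E$, the Onsager–Machlup formula says that $Q_\delta(z,h)\to\exp(\frac12|z|_E^2-\frac12|z+h|_E^2)$. This supports the formal density $\exp(-\frac12|x|_E^2)$ of [15, section 2.1].

But $\mu(E)=0$, so the formula says nothing about the points that the prior actually produces. At such a point both squared norms are infinite. Their difference still has a meaning, through the measurable linear extension $\hat h$ of $\langle h,\cdot\rangle_E$. We therefore ask whether, for $h\in E$ and $\mu$-almost every $z$,
$$\lim_{\delta\to0}Q_\delta(z,h)=D_h(z):=\exp\big(-\hat h(z)-\tfrac12|h|_E^2\big).\tag{1}$$

### 1.1 Hilbert norms and Banach norms

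For every norm, (1) holds in probability (lemma 2). For a Hilbert norm it holds almost surely, whatever the covariance (lemma 3). In that case the formal density is correct at *every* pair of points for which the difference of the squared norms converges when summed in Karhunen–Loève order.

Our main result, theorem 1, shows that almost sure convergence is nevertheless exceptional. Let
$$s_n=\inf\Big\{\sup_{x\in G,\ |x|_E\le1}\|x\|\ :\ G\subset E\text{ a closed subspace of codimension}<n\Big\}.$$
In Hilbert space the $s_n^2$ are the eigenvalues of the covariance. In general they are the optimal counterparts of the greedy Rayleigh quotients of Bay and Croix [2], which are used in [15]. Consider the condition
$$\text{there is }\nu\in\mathbb N\text{ such that }s_{n+\nu}\le s_n/n\text{ for all large }n.\tag{2}$$
It does not depend on the choice of equivalent norm. If (2) holds, then (1) holds almost surely for every equivalent norm and every $h\in E$. If (2) fails, then for a generic equivalent norm and generic $h\in E$ the ratio almost surely oscillates between $0$ and $\infty$.

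The sequence $s_n=1/n!$ satisfies (2), while $2^{-n}$ and $n^{-\alpha}$ do not. So (1) fails for Wiener measure in norms arbitrarily close to the supremum norm, and also in norms arbitrarily close to the $L^2$-norm.

### 1.2 Where the condition comes from

Heuristically, suppose that balls of radius $\delta$ resolve $n$ coordinates. Every ball then fixes the coordinates much larger than $\delta$, and no ball sees those much smaller than $\delta/n$. In between, the shape of the ball decides. Condition (2) says that only boundedly many coordinates lie in between. If there are more, we build a norm whose balls fix different subsets of them at different radii.

### 1.3 Earlier work

If $\hat h$ is continuous, (1) holds at every $z$; see Helin and Burger [6, lemma 2]. Dereich and Lifshits [5] studied balls with random centres on the logarithmic scale, which is too coarse to detect (1).

Since $Q_\delta(z,h)$ is the average of $D_h$ over $B_\delta(z)$, (1) is an instance of Lebesgue differentiation. In Hilbert space, differentiation of general functions can fail [11, 12], and it holds in $L^p$, $p>1$, under fast eigenvalue decay [14]. The closest work consists of the recent preprints [16, 17], which give spectral criteria on Hilbert space, for the Hilbert norm and under renorming. I have consulted them only in part. The criterion of [17] may coincide with (2) on Hilbert space, and I claim no priority for the condition or its sufficiency in that case.

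To my knowledge, the dichotomy on arbitrary Banach spaces and the failure for Cameron–Martin densities themselves are new. The latter does not follow from a failure for general functions: lemma 3 applies to the counterexamples of [11, 12].

## 2 Small ball probabilities around samples

The main theorem rests on three statements.

1. Anderson's inequality holds on average around a sample (lemma 1).
2. The space $E$ has a basis in which the two norms can be compared up to a factor $\sqrt n\log n$ (lemma 4).
3. There is a finite-dimensional seminorm whose balls switch between sets of coordinates as the radius changes (lemma 6).

We use the following standard facts [3]. For any orthonormal basis of $E$, $x=\sum\hat e_i(x)e_i$ almost surely. The embedding $E\subset X$ is compact. The set $E_0=\{h\in E:\hat h\in X^*\}=R_\mu X^*$ is dense in $E$.

Gaussian measures are log-concave, so $F_\delta(z)$ is log-concave in $(z,\delta)$, and it is even in $z$. In particular it is continuous in $\delta>0$. By inclusion of balls it is jointly continuous in $\delta$, $z$ and the norm.

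The Cameron–Martin formula reads $F_\delta(z+h)=\int_{B_\delta(z)}D_h\,d\mu$. It gives
$$F_\delta(z+h)F_\delta(z-h)\ge e^{-|h|_E^2}F_\delta(z)^2\qquad(h\in E),\tag{3}$$
$$|\log Q_\delta(z,h)-\log D_h(z)|\le\delta\|\hat h\|_{X^*}\qquad(h\in E_0).\tag{4}$$
We write $\gamma_K$ for the standard Gaussian measure on $\mathbb R^K$, $\phi_K$ for its density, and $|\cdot|$ for the Euclidean norm.

### 2.1 An averaged Anderson's inequality

**Lemma 1.** *Let $\mu'$ be a centred, possibly degenerate, Gaussian measure on $X$. For all $h\in X$ and $\delta>0$,*
$$\int\frac{\mu'(B_\delta(z+h))}{\mu'(B_\delta(z))}\,\mu'(dz)\le1.$$

*Proof.* First let $\mu'$ be standard Gaussian, with density $\phi$, on a finite-dimensional Euclidean subspace $Y$. The function $F(x)=\mu'(B_\delta(x))$ is even and log-concave on $X$. For $x\in Y$,
$$\frac{F(x)}{\phi(x)}=\int_{Y\cap B_\delta(0)}e^{-\langle x,y\rangle-|y|^2/2}\,dy$$
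is even and log-convex. Hence $F(x+th)\phi(x)/F(x)$ is even and log-concave in $(x,t)\in Y\times\mathbb R$. By Prékopa's theorem [13], its integral over $x$ is even and log-concave in $t$. This integral equals $1$ at $t=0$, so it is at most $1$ at $t=1$.

In general, apply this to the partial sums of the series expansion of $\mu'$. The portmanteau theorem and Fatou's lemma give the inequality with an open ball in the numerator. Now use radii decreasing to $\delta$, and Fatou's lemma again. $\square$

**Lemma 2** (Convergence in probability). *As $\delta\to0$, $Q_\delta(\cdot,h)$ converges in probability to $D_h$ if $h\in E$, and to $0$ if $h\in X\setminus E$.*

*Proof.* Let $k\in E$. Symmetry of $\mu$ and (3) give
$$\int Q_\delta(z,k)^{1/2}d\mu=\int\tfrac12\big(Q_\delta(z,k)^{1/2}+Q_\delta(z,-k)^{1/2}\big)d\mu\ge e^{-|k|_E^2/4}.$$
With lemma 1 we get $\int(Q_\delta(z,k)^{1/2}-1)^2d\mu\le|k|_E^2/2$ for all $\delta$. Given $h\in E$, write $h=h_0+k$ with $h_0\in E_0$ and $k$ small. Then $Q_\delta(z,h)=Q_\delta(z,k)Q_\delta(z+k,h_0)$, and (4) proves the first claim.

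For $h\notin E$, compactness of the embedding gives
$$I_\delta:=\inf\{|k|_E^2:k\in E,\ \|k-h\|\le2\delta\}\to\infty.$$
Apply the Prékopa–Leindler inequality to finite-dimensional approximations, using $|\frac{x+y}2|_E^2=\frac12|x|_E^2+\frac12|y|_E^2-\frac14|x-y|_E^2$. In the limit,
$$\big(F_\delta(z)F_\delta(z+h)\big)^{1/2}\le e^{-I_\delta/8}F_\delta(z+h/2).$$
Lemma 1 then gives $\int Q_\delta(z,h)^{1/2}d\mu\le e^{-I_\delta/8}\to0$. $\square$

### 2.2 The Hilbert space case

**Lemma 3** (The formal density outside $E$). *Let $X$ be a Hilbert space, and let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be the eigenvalues of the covariance. For arbitrary $z,w\in X$, with coordinates $z_i,w_i$ in a corresponding orthonormal eigenbasis, put*
$$A_n=\sum_{i\le n}\frac{w_i^2-z_i^2}{2\sigma_i^2}.$$
*Then every limit point of $\log(F_\delta(z)/F_\delta(w))$ as $\delta\to0$ lies in $[\liminf A_n,\limsup A_n]$. In particular, (1) holds almost surely for every $h\in E$.*

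The proof is a quantitative form of a majorisation principle for noncentral chi-square sums, for which see [10].

*Proof.* For $\theta\in[0,1]$ put $a_i=(1-\theta)z_i^2+\theta w_i^2$ and $S_\theta=\sum(\sigma_ig_i-\sqrt{a_i})^2$, with independent standard normal $g_i$. Let $H_\theta$ be the distribution function of $S_\theta$, so that $H_0(\delta^2)=F_\delta(z)$ and $H_1(\delta^2)=F_\delta(w)$. Its density is at most $1/(2\sigma_1\sigma_2)$, as one sees from the first two summands. Thus
$$G_{i,\theta}(s):=\mathbb E\big[e^{-(s-S_\theta)/2\sigma_i^2};\,S_\theta\le s\big]\le\sigma_i^2/(\sigma_1\sigma_2).$$

The Laplace transform of the law of $S_\theta$ is
$$L_\theta(\lambda)=\prod_i(1+2\lambda\sigma_i^2)^{-1/2}\exp\Big(-\frac{\lambda a_i}{1+2\lambda\sigma_i^2}\Big).$$
The functions $H_\theta$ and $G_{i,\theta}$ have transforms $L_\theta/\lambda$ and $2\sigma_i^2L_\theta/(1+2\lambda\sigma_i^2)$. Comparing transforms yields
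$$H_t(s)-H_0(s)=-\int_0^t\sum_i\frac{w_i^2-z_i^2}{2\sigma_i^2}\,G_{i,\theta}(s)\,d\theta,$$
where the series converges uniformly and both sides are continuous in $s$. Integrating the logarithmic derivative in $\theta$, with $A_0=0$, we obtain
$$\log\frac{F_\delta(z)}{F_\delta(w)}=\sum_it_i(A_i-A_{i-1}),\qquad t_i=\int_0^1\frac{G_{i,\theta}(\delta^2)}{H_\theta(\delta^2)}\,d\theta.$$

Here $1\ge t_1\ge t_2\ge\dots$ and $t_i\ge e^{-\delta^2/2\sigma_i^2}$. For fixed $\delta$ we also have $t_i=O(\sigma_i^2)$, and $\sigma_n^2A_n\to0$ by dominated convergence. So the sum equals $\sum(t_i-t_{i+1})A_i$. The weights are nonnegative. As $\delta\to0$, each tends to $0$ and their sum tends to $1$. This proves the first claim.

For $w=z+h$ with $h\in E$, almost surely $A_n\to\hat h(z)+\frac12|h|_E^2$. $\square$

### 2.3 Norm bounds between $X$ and $E$

We now return to a Banach space. The next proof adapts the determinant maximisation familiar from John's ellipsoid and optimal design [7].

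**Lemma 4.** *There are an orthonormal basis $(e_n)$ of $E$, a nonincreasing square-summable sequence $\tau_n>0$ and a constant $C$ with the following properties, where $E_n=\operatorname{span}\{e_1,\dots,e_n\}$.*

*(i) If $e\in E_n$, then $\hat e\in X^*$, $\|\hat e\|_{X^*}\le|e|_E/\tau_n$ and $|e|_E\le\|e\|/\tau_n$.*

*(ii) If $x\in E$ is orthogonal to $e_1,\dots,e_{n-1}$, then $\|x\|\le C\sqrt n\log(2n)\,\tau_n|x|_E$.*

*Moreover, (2) holds for $(s_n)$ if and only if it holds for $(\tau_n)$.*

*Proof.* Let $\mathcal K\subset E$ be the image under $R_\mu$ of the unit ball of $X^*$. It is compact, convex and symmetric, and $\|x\|=\max_{k\in\mathcal K}\langle k,x\rangle_E$ for $x\in E$. For a probability measure $\pi$ on $\mathcal K$, put $S_\pi=\int k\otimes k\,d\pi$. This positive trace-class operator depends norm-continuously on $\pi$, and it is injective if $\pi$ has full support.

Fix $n$, and let $\pi_n$ maximise the product $\lambda_1\cdots\lambda_n$ of the $n$ largest eigenvalues. Let $u_1,\dots,u_n$ be the corresponding orthonormal eigenvectors of $S_{\pi_n}$. Write $k\in\mathcal K$ as $\sum_{i\le n}k_iu_i+k'$ with $k'$ orthogonal to them.

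Compare $\pi_n$ with the mixture that gives weight $1/(n+1)$ to the point $k$. This shows that every $n$-dimensional compression of $S_{\pi_n}+k\otimes k/n$ has determinant at most $3\lambda_1\cdots\lambda_n$. Compressing to the span of $u_1,\dots,u_n$ gives $\sum k_i^2/\lambda_i\le2n$. Compressing to the span of $u_1,\dots,u_{n-1},k'$ gives $|k'|_E^2\le3n\lambda_n$. Therefore
$$\|x\|\le2\sqrt n\,\big(\langle S_{\pi_n}x,x\rangle_E^{1/2}+\lambda_n^{1/2}|x|_E\big)\qquad(x\in E).\tag{5}$$

Choose $\pi$ of full support with $\pi\ge c(j+1)^{-2}\pi_{2^j}$ for all $j\ge0$ and some $c>0$. Let $S_\pi$ have eigenvalues $\tau_n^2$ and eigenvectors $e_n$. Using (5) at the index $2^j\in[n,2n)$ gives (ii).

If $e\in E_n$, then $e=S_\pi v=\int\langle k,v\rangle_E\,k\,d\pi$ for some $v\in E_n$, and
$$\int|\langle k,v\rangle_E|\,d\pi\le\langle S_\pi v,v\rangle_E^{1/2}\le|e|_E/\tau_n.$$
So $e\in(|e|_E/\tau_n)\mathcal K$. Together with $|e|_E^2=\hat e(e)$, this gives (i).

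Finally, (i) and (ii) imply $\tau_n\le s_n\le C'n\tau_n$. Iterating (2) three times absorbs the factor $C'n$. $\square$

### 2.4 Convergence under fast decay

**Lemma 5.** *If (2) holds, then (1) holds almost surely for every $h\in E$.*

*Proof.* Take the basis of lemma 4, with $\tau_{n+\nu}\le\tau_n/n$ for large $n$. For small $\delta$, define $n$ by $\tau_n\ge\delta>\tau_{n+1}$. Put $a=n-2\nu$ and $b=n+3\nu$. Then $\tau_a\ge a^2\delta$ and $\tau_{b+1}\le\delta/n^3$.

Consider $z=\sum\zeta_ie_i$ with $\zeta_i=O(\sqrt i)$. Almost every $z$ has this form, and then so does $z+h$. Split $z=z'+z''+z'''$ according to $i\le a$, $a<i\le b$ and $i>b$. We claim that
$$\log F_\delta(z)=\log F_\delta(z'')-\tfrac12|z'|_E^2+o(1).\tag{6}$$

By lemma 4(i), $\|\widehat{z'}\|_{X^*}=O(1/(n\delta))$. Also $\widehat{z'}(z'')=0$. So (4) gives, uniformly for $r\le2\delta$,
$$\log F_r(z'+z'')=\log F_r(z'')-\tfrac12|z'|_E^2+o(1).\tag{7}$$

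Let $P$ be the coordinate projection onto $E_b$. Lemma 4(ii) and the decay of $\tau_i$ give $\|z'''\|=O(\delta n^{-3/2})$ and $\int\|x-Px\|\,d\mu=o(\delta)$. By Anderson's inequality, scaling in $E_b$ and independence,
$$F_{2\delta}(0)\le\mu(\|Px\|\le2\delta)\le8^b\mu(\|Px\|\le\delta/4)\le2\cdot8^bF_{\delta/2}(0).$$
The function $\Psi_r(k)=\log F_r(0)-\log F_r(k)$ is convex on $E$, and $0\le\Psi_r(k)\le\frac12|k|_E^2$ by Anderson's inequality and (3). Since $|z''|_E^2=O(n)$, it follows with (7) that $r\mapsto\log F_r(z'+z'')$ increases by $O(n)$ on $[\delta/2,2\delta]$. By concavity its slope is $O(n/\delta)$ on $[3\delta/4,2\delta]$. Moving the centre by $z'''$ therefore changes $\log F_\delta$ by $O(n^{-1/2})$. This proves (6).

Split $h$ in the same way. The bounds on $\Psi_\delta$ make it $2r$-Lipschitz on the $E$-ball of radius $r$. Applying (6) to $z$ and $z+h$, we get
$$\big|\log Q_\delta(z,h)+\widehat{h'}(z)+\tfrac12|h'|_E^2\big|\le2|h''|_E\big(|z''|_E+|h''|_E\big)+o(1).$$
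The middle block has only $5\nu$ coordinates, so $\sum_n|h''|_E^2|z''|_E^2$ has finite expectation. Hence the right-hand side tends to $0$ almost surely. Since $\widehat{h'}\to\hat h$ almost surely, (1) follows. $\square$

### 2.5 A finite-dimensional switch

A *profile* is a continuous, nonincreasing, integrable, log-concave function $p$ on $[0,\infty)$ with $p(0)=1$. Let $T$ be a random variable with $\mathbb P(T\ge r)=p(r)$, and put $\bar r_d(p)=\mathbb ET^{d+1}/\mathbb ET^d$.

By Barlow, Marshall and Proschan [1], the sequence $\mathbb ET^l/l!$, $l\ge0$, is log-concave. Consequently
$$\int p\le\bar r_d(p)\le(d+1)\int p.\tag{8}$$
Let $\mathbb E^*$ denote expectation with the law of $T$ reweighted by $T^d$. The same log-concavity gives $\mathbb E^*(T/\bar r_d)^l\le(d+l)!/(d!\,(d+1)^l)$. Hence, for $d\ge1$,
$$\mathbb E^*(T/\bar r_d-1)^2\le\frac1{d+1},\qquad\mathbb E^*e^{T/\bar r_d}\le4.\tag{9}$$

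**Lemma 6.** *Let $\epsilon\in(0,1)$ and $\Lambda>1$. There are integers $K,d,J$, a nonzero seminorm $N$ on $\mathbb R^K$, a vector $g$ with $|g|\le\epsilon$, and a compact set $\Omega$ with $\gamma_K(\Omega)>1-\epsilon$, with the following property. Put*
$$G_p(\zeta)=\int p(N(\xi-\zeta))\,\gamma_K(d\xi).$$
*For each $\zeta\in\Omega$ there are $t_+,t_-\in\{1,\dots,J\}$ such that $G_p(\zeta+g)/G_p(\zeta)$ exceeds $\Lambda$ for every profile with $\bar r_d(p)=1/t_+$, and is less than $1/\Lambda$ for every profile with $\bar r_d(p)=1/t_-$.*

*Proof.* *Step 1: subsets.* In $\mathbb R^q$ let $g=\epsilon q^{-1/2}(1,\dots,1)$. List the subsets of $\{1,\dots,q\}$ as $A_1,\dots,A_J$, and put
$$r_t(\zeta)=\prod_{i\in A_t}\frac{\phi_1(\zeta_i+g_i)}{\phi_1(\zeta_i)}.$$
Consider the subset $\{i:\zeta_i<0\}$ and its complement. By the law of large numbers, $\max_tr_t\to\infty$ and $\min_tr_t\to0$ in probability as $q\to\infty$. Fix $q$ such that $\max_tr_t>2\Lambda$ and $\min_tr_t<1/(2\Lambda)$ with probability greater than $1-\epsilon$.

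*Step 2: selecting a subset by dilation.* On $\mathbb R^q\times\mathbb R^M$ define the even convex function
$$V(x,v)=\max\Big\{0,\ \max_{j\le J}\Big[L_1\Big(\frac{2j|v|}{\sqrt{2M}}-j^2\Big)+L_2\sum_{i\in A_j}|x_i|\Big]\Big\}.$$
It vanishes at $0$. For $t=1,\dots,J$ put $\tilde G_t(\zeta)=\int e^{-V(t(\xi-\zeta))}\gamma_{q+M}(d\xi)$. We take three successive limits.

As $M\to\infty$, the normalised length of the $v$-component of $\xi-\zeta$ tends to $1$ in probability. Thus $e^{L_1t^2}\tilde G_t(\zeta)$ tends in probability to
$$\int\exp\Big(-\max_j\Big[-L_1(j-t)^2+L_2t\sum_{i\in A_j}|\xi_i-\zeta_i|\Big]\Big)\gamma_q(d\xi).$$
As $L_1\to\infty$, only $j=t$ survives, by dominated convergence. After multiplication by $(L_2t/2)^{|A_t|}$, the result tends to $\prod_{i\in A_t}\phi_1(\zeta_i)$ as $L_2\to\infty$.

Extend $g$ by zeros, and choose $L_2$, then $L_1$, then $M$ large. On a compact set $\Omega'$ of measure greater than $1-\epsilon$, the ratios $\tilde G_t(\zeta+g)/\tilde G_t(\zeta)$ then have maximum above $\frac32\Lambda$ and minimum below $2/(3\Lambda)$.

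*Step 3: arbitrary profiles.* Let $K=d+q+M$, and write points as $(a,y)\in\mathbb R^d\times\mathbb R^{q+M}$. Let $N$ be the Minkowski functional of $\{d^2|a|+V(y)/d\le1\}$. Then $N(a,y)\le T$ means $|a|\le Td^{-2}(1-V(y/T)/d)$. Integrating over $a$ first,
$$G_p(\zeta)=c_d\,\phi_d(\zeta_a)\,\mathbb ET^d\cdot\mathbb E^*\!\int\Big(1-\frac1dV\Big(\frac{\xi-\zeta_y}T\Big)\Big)_+^d\,\chi\ \gamma_{q+M}(d\xi).$$
Here $c_d$ depends only on $d$, and $\chi$ is an average of $\phi_d(\zeta_a+a)/\phi_d(\zeta_a)$ over a centred ball of radius at most $T/d^2$. If $|\zeta_a|\le d$, then $e^{-T/d-T^2/d^4}\le\chi\le e^{T/d}$.

Suppose $\bar r_d(p)=1/t$, and let $d\to\infty$. By (9), $T\to1/t$ in probability under the reweighted law, and the integrands are uniformly integrable. So the last factor tends to $\tilde G_t(\zeta_y)$. The convergence is uniform in $p$, in $|\zeta_a|\le d$ and for $\zeta_y$ in compact sets.

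Extend $g$ by zeros again, so that the other factors cancel in the ratio. For large $d$ the set $\Omega=\{|\zeta_a|\le d\}\times\Omega'$ has the required properties. $\square$

### 2.6 Placing the switch in $X$

We first find a subspace of $E$ to carry the switch.

**Lemma 7.** *Suppose that (2) fails, and let $K\in\mathbb N$. There is a sequence of isometries $U:\mathbb R^K\to E_0$, with associated numbers $\rho,\omega,\delta_0>0$ and integers $m\to\infty$, as follows. The coordinate map $\xi:X\to\mathbb R^K$, defined by $\langle u,\xi(x)\rangle=\widehat{Uu}(x)$, satisfies $|\xi(x)|\le\omega\|x\|$. Also $\|Uu\|\le\rho|u|$, and along the sequence*
$$\frac{\delta_0}{\sqrt m\,\tau_m}\to0,\qquad\frac{\delta_0\omega}m\to0,\qquad\frac{\rho\log m}{\delta_0}\to0.\tag{10}$$

*Proof.* Suppose first that $\tau_n\ge n^{-0.9}$ for infinitely many $n$. Since $\int\|\sum_{i\le n}\hat e_i(x)e_i\|\,d\mu\le\int\|x\|\,d\mu$, a uniformly random $E$-unit vector of $E_n$ has expected $X$-norm $O(n^{-1/2})$. So some isometry $U$ into $E_n$ has $\rho=O(n^{-1/2})$. Lemma 4 allows $\omega=n^{0.9}$. Then (10) holds with $m=n$ and $\delta_0=n^{-0.45}$.

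Now suppose that $\tau_n<n^{-0.9}$ for all large $n$. Call $n$ *flat* if $\tau_{n+K}\ge n^{-0.1}\tau_n$, and *steep* if $\tau_n\le n^{-0.2}\tau_{\lfloor n^{3/4}\rfloor}$. There are infinitely many flat indices, since otherwise ten iterations would give (2). There are infinitely many steep indices, since otherwise iteration would give $\tau_n\ge cn^{-0.8}$.

Take a large steep index $n_1$, and let $n$ be the first flat index with $n\ge n_1$. If $n>n_1+3K$, then $n-3K$, $n-2K$ and $n-K$ are not flat, so $n$ is itself steep. Otherwise we use the steepness of $n_1$. In either case there is $m\sim n^{3/4}$ with $\tau_n\le2n^{-0.2}\tau_m$.

Let $Uu=\sum u_ie_{n+i}$. Lemma 4 allows $\rho=O(\sqrt n\log n)\,\tau_n$ and $\omega=n^{0.1}/\tau_n$. Then (10) holds with $\delta_0=n^{0.55}\tau_n$. $\square$

**Lemma 8.** *Suppose that (2) fails. Let $h_0\in E_0$, $\epsilon\in(0,\frac12)$ and $\Lambda_0>1$. There are $h\in E$ with $|h-h_0|_E\le\epsilon$ and a norm $\|\cdot\|'$ within a factor $1+\epsilon$ of $\|\cdot\|$ whose ball ratios $Q'_\delta$ satisfy*
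$$\mu\Big(\sup_\delta Q'_\delta(z,h)>\Lambda_0,\ \ \inf_\delta Q'_\delta(z,h)<1/\Lambda_0\Big)>1-4\epsilon.$$

*Proof.* Put $\delta_1=4\epsilon^{-1}\int\|x\|\,d\mu$. Choose $\Lambda_1$ such that
$$|\hat h_0(z)|+|h_0|_E+|h_0|_E^2+2\delta_1\|\hat h_0\|_{X^*}\le\log\Lambda_1\tag{11}$$
with probability at least $1-\epsilon$. Apply lemma 6 with $\Lambda=2\Lambda_0\Lambda_1$, and then lemma 7 with the resulting $K$. All limits below are along the sequence of lemma 7.

*Step 1: the norm.* Let $B$ be the unit ball of $X$, and let $Z=\{Uu:|u|\le1/\rho\}\subset B$. Let $\|\cdot\|_*$ be the norm with unit ball $B+\epsilon Z$. Put
$$\|x\|'=\|x\|_*+\beta N(\xi(x)),\qquad\beta=\frac{\epsilon}{\omega\max_{|u|=1}N(u)},\qquad h=h_0+Ug.$$
This norm is within a factor $1+\epsilon$ of $\|\cdot\|$. Since $\rho\omega\ge1$ and $\sqrt m\,\tau_m$ is bounded, (10) gives
$$\delta_0\to0,\qquad\delta_0/\beta\to\infty,\qquad\delta_0/\beta=o(m).$$

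Under $\mu$, the vectors $x^\perp=x-U\xi(x)$ and $\xi(x)$ are independent, with laws $\mu^\perp$ and $\gamma_K$. For a centre $z=z^\perp+U\zeta$, define
$$\Gamma(\delta,u)=\mu^\perp\big(\|x^\perp-z^\perp+Uu\|_*\le\delta\big),\qquad p_\delta(r)=\frac{\Gamma(\delta-\beta r,0)}{\Gamma(\delta,0)}\quad(r\in\mathbb R).$$
These functions depend on $z$ only through $z^\perp$. The function $\Gamma$ is jointly log-concave, and for almost every $z$ each $p_\delta$ restricts to a profile. The mass of a ball in the new norm is
$$F'_\delta(z)=\int\Gamma\big(\delta-\beta N(\xi-\zeta),\,\xi-\zeta\big)\,\gamma_K(d\xi).\tag{12}$$

*Step 2: choice of radii.* Let $Y$ consist of the vectors of $E_m$ orthogonal to the range of $U$. Then $\dim Y\ge m-K$, and $Y$ lies in the Cameron–Martin space of $\mu^\perp$. By comparison of volumes, there are at least $2^{m-K}$ points $k\in Y$ with $\|k\|_*\le6\delta_0$ that are $3\delta_0$-separated in $\|\cdot\|_*$. Lemma 4(i) gives $|k|_E\le12\delta_0/\tau_m$.

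The $\|\cdot\|_*$-balls of radius $\delta_0$ around the points $z^\perp+k$ are disjoint, and so are those around the points $z^\perp-k$. Average the two families and use (3) for $\mu^\perp$. By (10), eventually
$$\Gamma(7\delta_0,0)\ge2^{m-K}e^{-72\delta_0^2/\tau_m^2}\,\Gamma(\delta_0,0)\ge e^{m/2}\,\Gamma(\delta_0,0).$$
Log-concavity gives $p_{\delta_0}(r)\le e^{-m\beta r/(12\delta_0)}$ for $r\ge0$. By (8), $\bar r_d(p_{\delta_0})\to0$.

Since $\int\|x^\perp\|\,d\mu\le\int\|x\|\,d\mu$, we have $\|z^\perp\|\le\delta_1/4$ with probability at least $1-\epsilon$. For such $z$, $\Gamma(\delta_1/2,0)\ge\frac12$, so $\bar r_d(p_{\delta_1})\ge\delta_1/(4\beta)\to\infty$.

By continuity, for every $t\in\{1,\dots,J\}$ there is a radius $\delta\in[\delta_0,\delta_1]$, depending on $z^\perp$, with $\bar r_d(p_\delta)=1/t$. At such a radius,
$$p_\delta(c)\ge\tfrac12,\qquad c=\frac1{4(d+1)J}.\tag{13}$$
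Indeed, otherwise log-concavity would give $\int_0^\infty p_\delta<2c$, contradicting (8).

*Step 3: $\Gamma$ hardly depends on $u$.* This is the purpose of adding $\epsilon Z$ to the ball. Put $H(a,s)=\mu^\perp(z^\perp+aB+sZ)$. This function is log-concave and nondecreasing in both variables, and $\Gamma(a,0)=H(a,\epsilon a)$.

For $j\in\mathbb N$, the set $j\beta Z$ is covered by at most $(3j)^K$ translates of $\beta Z\subset\beta B$. Apply lemma 1 to $\mu^\perp$ and use Markov's inequality. Outside a set of $z^\perp$ of measure at most $j^{-2}$,
$$H(j\beta,j\beta)\le j^2(3j)^KH((j+1)\beta,0).$$
Sum the exceptional measures over $j\ge\delta_0/(4\beta)$. With probability $1-o(1)$ we obtain, for all $a\ge\delta_0/4$,
$$H(a,a)\le\Theta(a)H(a+2\beta,0),\qquad\Theta(a)=(6a/\beta)^{K+2}.$$
On this event, log-concavity gives, for $0\le s\le a$ and $\theta\in[0,1]$,
$$H(a+2\theta\beta,(1-\theta)s)\ge H(a,s)^{1-\theta}H(a+2\beta,0)^\theta\ge\Theta(a)^{-\theta}H(a,s).\tag{14}$$

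Fix $L\ge1$. Let $|u|\le L$ and $r\ge\delta_0/2$, and put $\theta=\rho|u|/(\epsilon r)$. By (10), both $\theta$ and $\theta\log\Theta(r)$ tend to $0$, uniformly in $u$ and $r$. Since $Uu\in\theta\epsilon rZ$,
$$H(r,(1-\theta)\epsilon r)\le\Gamma(r,u)\le H(r,(1+\theta)\epsilon r).$$
Use (14) with $(a,s)=(r-2\theta\beta,\epsilon r)$ on the left, and with $(a,s)=(r,(1+\theta)\epsilon r)$ on the right. This yields
$$e^{-\kappa}\,\Gamma(r-\kappa\beta,0)\le\Gamma(r,u)\le e^{\kappa}\,\Gamma(r+\kappa\beta,0),\tag{15}$$
with a deterministic $\kappa\to0$ that depends on $L$ but not on $r$ or $u$.

*Step 4: conclusion.* Take $z^\perp$ in the good events of steps 2 and 3, and one of the radii $\delta$ from step 2. Write $p=p_\delta$ and $\ell(u)=\Gamma(\delta-\beta N(u),u)/\Gamma(\delta,0)$. For $|u|\le L$, (15) eventually gives
$$e^{-\kappa}p(N(u)+\kappa)\le\ell(u)\le e^\kappa p(N(u)-\kappa).$$
By (13) and log-concavity, $p(r)\le2^{|r|/c}$ for $r\le0$. So eventually $\ell\le2$ on the unit ball. Since $\ell$ is log-concave with $\ell(0)=1$, it follows that $\ell(u)\le2^{|u|}$ for $|u|\ge1$. Thus the region $|\xi-\zeta|>L$ contributes uniformly little to (12), relative to $\Gamma(\delta,0)$, when $L$ is large and $\zeta$ is bounded.

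Next, $p$ is monotone and at most $2$ on $[-c,\infty)$. Hence the integral of $p(N(u)-\kappa)-p(N(u)+\kappa)$ over $|u|\le L$ is at most
$$2\sup_r\operatorname{vol}\{|u|\le L:|N(u)-r|\le\kappa\},$$
which tends to $0$. Finally, (13) bounds $G_p(\zeta)$ from below, uniformly for bounded $\zeta$. Together these facts turn (12) into
$$F'_\delta(z)=(1+o(1))\,\Gamma(\delta,0)\,G_p(\zeta),$$
uniformly in the admitted $z^\perp$ and $\delta$, and for bounded $\zeta$.

The centres $z$ and $z+Ug$ have the same $z^\perp$. So if $\zeta\in\Omega$, lemma 6 shows that $Q'_\delta(z,Ug)$ exceeds $\Lambda_0\Lambda_1$ at one of our radii and is below $1/(\Lambda_0\Lambda_1)$ at another. Now
$$Q'_\delta(z,h)=Q'_\delta(z,Ug)\,Q'_\delta(z+Ug,h_0),$$
and by (4) and (11) the last factor lies in $[1/\Lambda_1,\Lambda_1]$. The discarded events have total probability at most $3\epsilon+o(1)$. $\square$

We can now prove the main result. Let $\mathcal N$ be the set of equivalent norms on $X$, with the complete metric $\sup_{x\ne0}|\log(\|x\|'/\|x\|'')|$.

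**Theorem 1.** *Let $\mu$ be a centred nondegenerate Gaussian measure on an infinite-dimensional separable Banach space $X$.*

*(a) If (2) holds, then for every norm in $\mathcal N$ and every $h\in E$, formula (1) holds for $\mu$-almost every $z$.*

*(b) If (2) fails, there is a residual set of norms in $\mathcal N$, each of which has a residual set of $h\in E$ such that, for $\mu$-almost every $z$,*
$$\liminf_{\delta\to0}\frac{\mu(B_\delta(z+h))}{\mu(B_\delta(z))}=0,\qquad\limsup_{\delta\to0}\frac{\mu(B_\delta(z+h))}{\mu(B_\delta(z))}=\infty.$$

*Proof.* Condition (2) is invariant under renorming, so lemmata 5 and 8 apply to every norm in $\mathcal N$. This gives (a).

For (b), let $\mathcal U_j\subset\mathcal N\times E$ be the set of pairs for which
$$\mu\Big(\sup_\delta Q_\delta(z,h)>j,\ \inf_\delta Q_\delta(z,h)<1/j\Big)>1-1/j.$$
It is open, by continuity of $Q_\delta$ and Fatou's lemma. It is dense by lemma 8. For a pair in $\bigcap_j\mathcal U_j$, almost surely $\sup_\delta Q_\delta=\infty$ and $\inf_\delta Q_\delta=0$. The function $\delta\mapsto Q_\delta(z,h)$ is positive and continuous, and it tends to $1$ as $\delta\to\infty$. So both extremes are approached as $\delta\to0$. Since $E$ is separable, the Kuratowski–Ulam theorem completes the proof. $\square$

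**Remark 1.** Let $\mu^y\propto e^{-\Phi}\mu$ be a posterior with $\Phi$ continuous. Its ball ratios differ from $Q_\delta(z,h)$ by a factor tending to $e^{\Phi(z)-\Phi(z+h)}$. So lemmata 2 and 3 and theorem 1 carry over to samples of the posterior, with this factor included in the limit.

**Remark 2.** When (2) fails, theorem 1 does not decide (1) for an individual norm. Lemma 3 does so for Hilbert norms. We have not decided whether (1) holds almost surely for every $h\in E$ for Wiener measure in the supremum norm itself.
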